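\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,hyperref}

\newcommand{\real}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\sbar}{\bar{s}}
\newcommand{\Sbar}{\bar{\Sigma}}
\newcommand{\gau}{\mathsf{N}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem Statement}

\title{The Optimal Number of Clients for One-shot Federated\\ Support Recovery with Correlated Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated learning, many clients with little data and little bandwidth must jointly learn a model. We study exact recovery of the support of an $s$-sparse regression vector in $\real^d$ when every client sends one message. Barik and Honorio solved this problem with $d$-bit messages from $O(\log d)$ clients, each with a number of samples polynomial in $s$. They assume that the marginal correlations with the response already separate the support from its complement. We remove this assumption and determine its exact value. For any unknown, well-conditioned sub-Gaussian design, $O(s\log d)$ clients with \emph{one sample} and $d$ bits each suffice. This is the centralized sample complexity, and the algorithm takes polynomial time. We then prove that $\Omega(s\log d)$ clients are necessary even if every client holds $c\,s\log d$ samples, although one client with $C\,s\log d$ samples is enough. More generally, for $2\le s\le d^{1-\epsilon}$ and constant signal-to-noise ratio, with $n\le c\,s\log d$ samples and $b\ge d$ bits per client, the optimal number of clients is $\Theta(s\log d/\min\{n,b/d\})$. When the marginal correlations do separate the support, $O(s\log d/n)$ clients with $d$ bits suffice.
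\end{abstract}

\section{Introduction}

Phones, sensors and similar devices collect data that cannot be moved in full to one place. Federated learning \cite{mcmahan} trains a model from short messages sent by such devices to a server. A typical client has far too few samples to learn the model alone, and it may be reachable only once. The main design question is then how many clients must take part.

We consider this question for exact support recovery in linear regression with $d$ predictors, of which at most $s$ are relevant. At constant signal-to-noise ratio, a centralized method needs order $s\log d$ samples \cite{wainwright}. Barik and Honorio \cite{bh20} asked whether recovery is possible when every client has fewer samples than this and sends a single message of $d$ bits. In their algorithm each client thresholds the empirical correlation between each predictor and the response, and the server takes a majority vote. They proved that $O(\log d)$ clients suffice, with $O(s)$ samples each for independent predictors and $O(s^2\log s)$ samples each for correlated predictors. They left the information-theoretic limits of the correlated case open.

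Their theorem for correlated predictors has a strong hypothesis, which we call a \emph{margin}: every relevant predictor must be more correlated with the response than every irrelevant one. This is a quantitative form of the faithfulness condition of marginal regression \cite{genovese}. It can fail already for $s=2$ and a well-conditioned Gaussian design, where a relevant predictor may be independent of the response. We solve the problem without a margin and prove a matching lower bound.

\paragraph{Related work.}
The journal version \cite{bh24} of \cite{bh20} reaches the centralized sample complexity for further classes of predictors, including correlated Gaussian ones. It still uses majority voting and a local sample size polynomial in $s$. Methods that average or vote over debiased lasso estimates \cite{lee,battey,fonseca} need no margin, but their guarantees require at least order $s\log d$ samples at every machine. The guarantee of \cite{amiraz} for distributed matching pursuit uses $s$ rounds and mutual incoherence of every local design.

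Our algorithms are built from known parts. Random rounding with a sparse code is used in \cite{qsgd}. Estimating second moments from two independent quantizations is due to \cite{dirksen}. Bounds on the $\ell_2$ error with noisy or quantized predictors appear in \cite{lw12,jain,chen1,chen2}, and \cite{lw17} studies support recovery without incoherence. Our server runs iterative hard thresholding \cite{blumensath}, whose support recovery properties for exactly observed designs are analyzed in \cite{ndaoud}. What we add is an entrywise bound showing that quantized predictors permit \emph{exact} recovery from $O(s\log d)$ samples.

Communication lower bounds for sparse mean estimation are proved in \cite{shamir,braverman,acharya}, and \cite{braverman} transfers them to regression with a given design. The obstruction we find comes instead from the unknown covariance, and it is absent for independent predictors. Closer in spirit is the one-round lower bound of \cite{arjevani} for dense convex optimization. From this literature we take the idea of hiding one coordinate among many \cite{shamir} and the use of strong data processing inequalities for log-concave laws \cite{braverman,raginsky,klartag}. Sparse mixture likelihoods such as the one in our proof are standard in detection problems \cite{ingster}.

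\paragraph{Our Contribution.}
Table \ref{tab} compares our results with those of \cite{bh20}. To our knowledge, Theorems \ref{thm:upper} and \ref{thm:lower} are the first matching bounds for this problem with a general unknown covariance.
\begin{itemize}
\item \textbf{No margin and no incoherence:} Theorem \ref{thm:upper} only needs the \emph{average} covariance of the clients to be well conditioned. It uses $O(s\log d)$ samples in total, which is optimal.
\item \textbf{No minimum local sample size:} Both of our algorithms work with one sample per client, and clients solve no optimization problem.
\item \textbf{A matching lower bound:} Theorem \ref{thm:lower} shows that with $d$-bit messages, raising the local sample size from $1$ to $c\,s\log d$ saves at most a constant factor in the number of clients. So without a margin, no algorithm achieves $O(\log d)$ clients with a local sample size that is independent of $d$.
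\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
 & Predictors & Samples per client & Clients\\
\midrule
\cite[Corollary 1]{bh20} & independent & $O(s)$ & $O(\log d)$\\
\cite[Corollary 2]{bh20} & correlated, with a margin & $O(s^2\log s)$ & $O(\log d)$\\
Theorem \ref{thm:margin} & independent, or with a margin & any $n\le s\log d$ & $O(s\log d/n)$\\
Theorem \ref{thm:upper} & correlated, no margin & $1$ & $O(s\log d)$\\
Theorem \ref{thm:lower} & correlated, no margin & any $n\le c\,s\log d$ & $\Omega(s\log d)$\\
\bottomrule
\end{tabular}
\caption{One-shot recovery with $d$-bit messages, nonzero coefficients of order one, noise variance $O(s)$ and $2\le s\le d^{1-\epsilon}$. Section \ref{sec:margin} compares the hypotheses in detail.}
\label{tab}
\end{table}

\section{Preliminaries}
This section fixes the model and states the question we answer.

\subsection{Notation and Problem Setup}
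We write $[k]=\{1,\dots,k\}$, and $\|\cdot\|$ for the Euclidean norm and the operator norm. The letters $c,C$ denote positive absolute constants that may change from line to line, and $d$ is always larger than a suitable constant. A random vector $X$ is sub-Gaussian with variance proxy $\rho^2$ if $\E e^{\ip{v}{X}}\le e^{\rho^2\|v\|^2/2}$ for all $v$.

There are $g$ clients. Client $i$ holds $n_i\ge1$ samples $(X_i^t,y_i^t)$, $t\in[n_i]$, from the model
\begin{equation}\label{eq:model}
y_i=X_i^\top w^*+e_i ,
\end{equation}
where $e_i$ is independent of $X_i\in\real^d$. All samples are independent. The vector $w^*\neq0$ is common to all clients, and its support $S^*$ has at most $s$ elements. The law of $(X_i,e_i)$ and the covariance $\Sigma^i$ of $X_i$ are unknown and may depend on $i$.

\begin{assumption}\label{as}
Each $X_i$ is sub-Gaussian with variance proxy $1$, and each $e_i$ with variance proxy $\eta^2$. We have $|w^*_j|\ge1$ for $j\in S^*$, and $\|w^*\|^2+\eta^2\le\sbar$ for a known number $\sbar$.
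\end{assumption}

The two constants $1$ only fix the units of $X$ and $y$. The assumption implies that $\Sigma^i\preceq I$, that $|S^*|\le\sbar$, and that $y_i$ is sub-Gaussian with variance proxy $\sbar$. The case of main interest is $\sbar=O(s)$, which is also the regime of \cite[Corollary 1]{bh20}.

\subsection{Problem Statement}
In a \emph{one-shot protocol}, client $i$ maps its samples to a message $M_i\in\{0,1\}^{b_i}$, and the server maps $(M_1,\dots,M_g)$ to a subset of $[d]$. Our algorithms use private randomness only. Our lower bound also allows a public random seed and unlimited computation.

\begin{problem}[Exact Support Recovery without a Margin]\label{prob}
For which $g$, $(n_i)$ and $(b_i)$ can a one-shot protocol output $S^*$ with high probability, if the covariance is only known to be well conditioned?
\end{problem}

\section{Our Method}
We give two algorithms. In Algorithm 1, which is for designs with a margin, a client compresses a sum over all its samples. In Algorithm 2, which is for general designs, a client compresses individual samples.

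\subsection{Client Level Computations}
For a real vector $x$, let $Q(x)$ be its random rounding. Independently for each $j$, the entry $Q(x)_j$ is $\lfloor x_j\rfloor+1$ with probability $x_j-\lfloor x_j\rfloor$, and is $\lfloor x_j\rfloor$ otherwise. Thus $\E Q(x)=x$ and $|Q(x)_j-x_j|\le1$.

\begin{lemma}\label{lem:code}
Let $D\le2d+1$. The vectors $q\in\mathbb{Z}^D$ with $\|q\|_1\le d/8$ can be encoded with $d$ bits, in time $O(d)$. If $x\in\real^D$ and $\|x\|_1\le d/32$, then $\|Q(x)\|_1\le d/8$ with probability at least $1-e^{-cd}$.
\end{lemma}

If a rounded vector has $\ell_1$ norm above $d/8$, the client sends the zero vector in its place. We call this an \emph{overflow}. In this way the bit budget is never exceeded.

\paragraph{Algorithm 1, client $i$.} Send $(h_i,Q(x_i))$ using $d$ bits, where
\[
h_i=1+\Big\lfloor\Big(\frac1{\sbar}\sum_{t=1}^{n_i}(y_i^t)^2\Big)^{1/2}\Big\rfloor,\qquad
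x_i=\frac{1}{512\,h_i\sqrt{\sbar}}\sum_{t=1}^{n_i}y_i^tX_i^t .
\]

\paragraph{Algorithm 2, client $i$.} Let $N_i=\min\{n_i,\lfloor b_i/d\rfloor\}$. For each $t\in[N_i]$, use $d$ bits to send
\[
Q\big(X_i^t/256,\;X_i^t/256,\;y_i^t/\sqrt{\sbar}\big)\in\mathbb{Z}^{2d+1}.
\]

\subsection{Information Aggregation and Constructing the Final Support}

\paragraph{Algorithm 1, server.} Let $N=\sum_in_i$ and $\hat a=\frac{512\sqrt{\sbar}}{N}\sum_ih_iQ(x_i)$. Given a threshold $\lambda>0$, output $\{j:|\hat a_j|>\lambda\}$.

\paragraph{Algorithm 2, server.} Let $N=\sum_iN_i$, and let the rows of $X\in\real^{N\times d}$ be the predictors of the transmitted samples. Undo the scaling of the messages. This gives two roundings $Z,Z'\in\real^{N\times d}$ of $X$ and a rounding $\tilde y\in\real^N$ of the responses. Given an eigenvalue bound $\alpha\in(0,1]$, set $\lambda=\alpha/16$ and $w^0=0$, and iterate
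\begin{equation}\label{eq:iht}
w^{t+1}=\mathcal H_\lambda\Big(w^t+\frac1NZ^\top(\tilde y-Z'w^t)\Big).
\end{equation}
Here $\mathcal H_\lambda$ sets to zero all entries of magnitude at most $\lambda$. Output the support of $w^{t_*}$, where $t_*=\lceil\frac4\alpha\log(32\sqrt{\sbar}/\alpha)\rceil$.

\medskip
Because $Z$ and $Z'$ are independent given $X$, the matrix $Z^\top Z'/N$ is unbiased for the average covariance. The server does not need to know the variance of the rounding errors.

\section{Main Results and Analysis}
We first treat designs with a margin, which serve as a baseline. We then give the upper and lower bounds for general correlated predictors. All lemmas are proved in the appendix.

\subsection{Independent Predictors and Predictors with a Margin}\label{sec:margin}

\begin{theorem}[Predictors with a Margin]\label{thm:margin}
Let Assumption \ref{as} hold and let $n_i\le d$ for all $i$. Put $N=\sum_in_i$ and $\Sbar=\frac1N\sum_in_i\Sigma^i$. Suppose that for some $\lambda,\gamma>0$,
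\[
|(\Sbar w^*)_j|\ge\lambda+\gamma\quad(j\in S^*),\qquad |(\Sbar w^*)_j|\le\lambda-\gamma\quad(j\notin S^*).
\]
If $N\ge C\gamma^{-2}\sbar\log d$, then Algorithm 1 outputs $S^*$ with probability at least $1-d^{-3}-ge^{-cd}$.
\end{theorem}

The choice $\lambda=\gamma=\alpha/2$ gives the following.

\begin{corollary}\label{cor:ind}
Let Assumption \ref{as} hold with $n_i\le d$. If the predictors are uncorrelated with variances at least $\alpha$, then $C\alpha^{-2}\sbar\log d$ samples in total and $d$ bits per client suffice, however the samples are divided among the clients.
\end{corollary}

For independent predictors this matches the total sample size of \cite{bh20}, without requiring order $s$ samples at each client. For correlated predictors with a constant margin it replaces $s^2\log s\log d$ by $s\log d$. In two respects \cite[Theorem 2]{bh20} is more general than Theorem \ref{thm:margin}. It only asks each coordinate of $X_i$ to be sub-Gaussian, and it lets the sign of $(\Sigma^iw^*)_j$ depend on $i$. The first difference vanishes for independent predictors and for Gaussian predictors with bounded $\|\Sigma^i\|$. The second does not arise in Theorem \ref{thm:upper}.

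\subsubsection{Proof of Theorem \ref{thm:margin}}
\begin{proof}
We use the standard facts (F1) and (F2) of Appendix \ref{app:facts}. With probability at least $1-2e^{-d}$, the design matrix of client $i$ has operator norm at most $8\sqrt d$ and $\sum_t(y_i^t)^2\le6d\sbar$. In that case $\|x_i\|_1\le\sqrt d\,\|x_i\|\le d/64$ and $h_i\le d/64$. By Lemma \ref{lem:code}, an overflow occurs somewhere with probability at most $ge^{-cd}$. It therefore suffices to analyze $\hat a$ as computed from the true roundings.

By (F1), $\sum_ih_i^2\le2g+12N\le14N$ with probability at least $1-e^{-N}$. Given such data, each entry of $\hat a-\frac1N\sum_{i,t}y_i^tX_i^t$ is sub-Gaussian with variance proxy $C\sbar/N$, by Hoeffding's lemma. Also, the products $y_i^tX_{ij}^t$ have mean $(\Sigma^iw^*)_j$ and sub-exponential norm at most $C\sqrt{\sbar}$. Since $\gamma\le\|\Sbar w^*\|\le\sqrt{\sbar}$, we have $N\ge C\log d$. Bernstein's inequality and a union bound now give $\|\hat a-\Sbar w^*\|_\infty\le C\sqrt{\sbar\log d/N}<\gamma$ with probability at least $1-d^{-3}$.
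\end{proof}

\subsection{Correlated Predictors}

We now drop the margin.

\begin{theorem}[Correlated Predictors]\label{thm:upper}
Let Assumption \ref{as} hold. Put $N_i=\min\{n_i,\lfloor b_i/d\rfloor\}$, $N=\sum_iN_i$ and $\Sbar=\frac1N\sum_iN_i\Sigma^i$. If $\Sbar\succeq\alpha I$ and
\[
N\ge C\alpha^{-6}\,\sbar\log d ,
\]
then Algorithm 2 outputs $S^*$ with probability at least $1-d^{-3}-Ne^{-cd}$.
\end{theorem}

\begin{corollary}\label{cor:one}
If $\alpha$ is a constant and $\sbar=O(s)$, then $O(s\log d)$ clients, each with one sample and one $d$-bit message, suffice for exact support recovery in polynomial time.
\end{corollary}

The individual matrices $\Sigma^i$ may be singular, so $w^*$ need not be identifiable from the distribution of any one client. Neither $\Sbar$ nor its inverse has to be sparse.

\subsubsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}
A union bound over sign vectors gives $\prob(\|X_i^t\|_1>2d)\le2^de^{-2d}$. Also $\prob(|y_i^t|>d\sqrt{\sbar}/64)\le e^{-cd}$. By Lemma \ref{lem:code}, an overflow occurs somewhere with probability at most $Ne^{-cd}$. From now on $Z,Z',\tilde y$ denote the true roundings, and we do not condition on the absence of overflows.

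Let $K=2\lceil4\sbar/\lambda^2\rceil$ and $\Gamma=Z^\top Z'/N$. The first lemma is a routine uniform bound.

\begin{lemma}\label{lem:rip}
Under the hypotheses of Theorem \ref{thm:upper}, with probability at least $1-d^{-4}$, all $K$-sparse unit vectors $u,v$ satisfy
\[
|u^\top(\Gamma-\Sbar)v|\le\frac\alpha2,\qquad \Big|u^\top\Big(\frac{Z^\top X}{N}-\Sbar\Big)v\Big|\le\frac\alpha2,\qquad \|Zu\|+\|Xu\|\le C\sqrt N .
\]
\end{lemma}

The second lemma is the main step. It controls, entry by entry, the estimator that one would use if $S^*$ were known. The difficulty is that the rounding errors appear both in the design and in the residual $\tilde y-Z'w^*$, so these two are dependent.

\begin{lemma}\label{lem:oracle}
Under the hypotheses of Theorem \ref{thm:upper}, with probability at least $1-Cd^{-4}$, there is a vector $w^\circ$ supported on $S^*$ such that, with $\xi=\frac1NZ^\top(\tilde y-Z'w^\circ)$,
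\[
\|w^\circ-w^*\|_\infty\le\tfrac12,\qquad \xi_j=0\ \ (j\in S^*),\qquad |\xi_j|\le\alpha\lambda/8\ \ (j\notin S^*).
\]
\end{lemma}

Assume both events. Let $\Delta^t=w^t-w^\circ$ and $z=(I-\Gamma)\Delta^t$. Then \eqref{eq:iht} reads $w^{t+1}=\mathcal H_\lambda(w^\circ+z+\xi)$. We claim that
\begin{equation}\label{eq:entry}
(1-\alpha/8)\,|\Delta_j^{t+1}|\le|z_j|\qquad\text{for all }j .
\end{equation}

\paragraph{For entries $j$ in the support.} If entry $j$ survives the threshold, then $\Delta^{t+1}_j=z_j$. Otherwise $|\Delta_j^{t+1}|=|w_j^\circ|\ge\frac12$ and $|z_j|\ge|w_j^\circ|-\lambda\ge(1-2\lambda)|w^\circ_j|$. Since $2\lambda=\alpha/8$, we get \eqref{eq:entry}.

\paragraph{For entries $j$ outside the support.} Either $\Delta_j^{t+1}=0$, or $|\Delta_j^{t+1}|=|z_j+\xi_j|>\lambda$. In the second case $|\xi_j|\le\frac\alpha8|\Delta_j^{t+1}|$, which gives \eqref{eq:entry}.

\paragraph{Convergence.} We show by induction that $\Delta^t$ is $K$-sparse and $\|\Delta^t\|\le2\sqrt{\sbar}\,(1-\alpha/4)^t$. This holds for $\Delta^0=-w^\circ$. Suppose it holds at step $t$, and let $T\subseteq[d]$ have at most $K$ elements. Lemma \ref{lem:rip} and $\|I-\Sbar\|\le1-\alpha$ give $\|z_T\|\le(1-\alpha/2)\|\Delta^t\|$. By \eqref{eq:entry},
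\begin{equation}\label{eq:contract}
\|\Delta_T^{t+1}\|\le(1-\alpha/4)\|\Delta^t\|<2\sqrt{\sbar}.
\end{equation}
Any $K/2$ nonzero entries of $\Delta^{t+1}$ outside $S^*$ would have norm above $\lambda\sqrt{K/2}\ge2\sqrt{\sbar}$, so there are fewer than $K/2$ such entries. As $|S^*|\le K/2$, the vector $\Delta^{t+1}$ is $K$-sparse. Taking $T$ to be its support in \eqref{eq:contract} completes the induction.

Hence $\|\Delta^{t_*}\|\le\lambda<\frac12$. The nonzero entries of $w^{t_*}$ exceed $\lambda$ in magnitude, and $|w_j^\circ|\ge\frac12$ on $S^*$. So the support of $w^{t_*}$ is $S^*$.
\end{proof}

\subsection{A Matching Lower Bound}\label{sec:lower}

With $d$-bit messages, Algorithm 2 discards all but one sample of each client. We show that in the worst case this loses only a constant factor.

Let $\calG(s,d)$ be the set of instances of \eqref{eq:model} in which all clients have the same Gaussian law, $\frac13I\preceq\Sigma\preceq I$, $|S^*|\le s$, and Assumption \ref{as} holds with $\sbar=1000s$. The number $1000$ is chosen only so that $s=2$ is covered.

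\begin{theorem}[Lower Bound for Correlated Predictors]\label{thm:lower}
For every $\epsilon\in(0,1)$ there are $c_\epsilon>0$ and $d_\epsilon$ with the following property. Let $d\ge d_\epsilon$, $2\le s\le d^{1-\epsilon}$ and $n_i\le c_\epsilon s\log d$ for all $i$. If a one-shot protocol outputs $S^*$ with probability at least $\frac12$ on every instance in $\calG(s,d)$, then
\[
\sum_{i=1}^g\min\{n_i,\lceil b_i/d\rceil\}\ \ge\ c_\epsilon\,s\log d .
\]
\end{theorem}

Let $g^*(n,b)$ be the least number of clients, with $n$ samples and $b$ bits each, for which some one-shot protocol succeeds with probability $\frac23$ on all of $\calG(s,d)$.

\begin{corollary}\label{cor:tight}
Let $d\ge d_\epsilon$, $2\le s\le d^{1-\epsilon}$ and $b\ge d$. With constants depending only on $\epsilon$,
\[
g^*(n,b)=\Theta\Big(\frac{s\log d}{\min\{n,\,b/d\}}\Big)\qquad\text{for }1\le n\le c_\epsilon s\log d .
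\]
On the other hand, $g^*(n,b)=1$ for $n\ge Cs\log d$.
\end{corollary}

The first statement combines Theorems \ref{thm:upper} and \ref{thm:lower}. For the second, one client runs both parts of Algorithm 2 on its own data and sends the indicator vector of the result. Thus $g^*(n,d)$ stays of order $s\log d$ over the whole range $1\le n\le c_\epsilon s\log d$, and then falls to $1$ when $n$ grows by a further constant factor. For independent predictors, Corollary \ref{cor:ind} needs only $O(s\log d/n)$ clients in that range.

\subsubsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
In this proof, and in Appendices \ref{app:family}--\ref{app:chain}, constants may depend on $\epsilon$ and $d$ is large in terms of $\epsilon$. We may assume $b_i\ge1$ for all $i$.

The idea is to hide one relevant predictor $J$ that is independent of the response. It is linked to the response only through a chain of sparse combinations of other predictors. A client with few samples cannot locate these combinations. It therefore does not know which direction in sample space carries the evidence about $J$, and it cannot aggregate its samples.

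\paragraph{Parameters.} Let
\[
\delta=\epsilon/10,\qquad R=\tfrac1{40}\delta^2\log d,\qquad L_0=\lceil4/\delta\rceil .
\]
If $s\ge324^{L_0}$, set $L=L_0$ and $k=\lfloor s/324^{L_0}\rfloor$. Otherwise set $L=k=1$. In both cases $cs\le k\le s$. We take $c_\epsilon$ small enough that $n_i\le kR$ for all $i$. Finally, put
\[
m=\lfloor d/(L+1)\rfloor,\qquad p=k/m,\qquad r=1/(2\sqrt k).
\]

\paragraph{The hard instances.} Divide the predictors into $L+1$ blocks of size $m$ and a remainder. Fix $\theta=(\theta_1,\dots,\theta_L)$ with $\theta_l\in\{0,\pm1\}^m$, and fix $J\in[m]$. To generate one sample, let $z_0,\dots,z_L$ and all entries of $G\in\real^d$ be independent standard Gaussians. With superscripts denoting blocks, set
\begin{equation}\label{eq:hard}
\tilde X^{(l)}=\frac{z_{l-1}-z_l}{4\sqrt k}\,\theta_l+G^{(l)}\quad(l\in[L]),\qquad
\tilde X^{(L+1)}_J=rz_L+\sqrt{1-r^2}\,G^{(L+1)}_J .
\end{equation}
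All other entries of $\tilde X$ equal those of $G$. The sample is $X=\tilde X/\sqrt2$ and $y=18^L\sqrt{2k}\,z_0$. Call its law $P_{\theta,J}$. Let $P_{\theta,0}$ be the law obtained by setting $\tilde X^{(L+1)}=G^{(L+1)}$ instead. We call $\theta$ \emph{admissible} if each $\theta_l$ has between $k$ and $2k-1$ nonzero entries.

\begin{lemma}\label{lem:family}
If $\theta$ is admissible and $J\in[m]$, then $P_{\theta,J}$ is an instance in $\calG(s,d)$. The only element of its support in block $L+1$ is $J$.
\end{lemma}

\paragraph{The information in one message.} Let $P^i_{\theta,J}$ be the law of $M_i$, given the public seed, when the samples follow $P_{\theta,J}$. Define
\[
\mathcal I_i(\theta)=\E_{\rm seed}\,\frac1m\sum_{J=1}^m\KL\big(P^i_{\theta,J}\,\|\,P^i_{\theta,0}\big).
\]
Now draw the entries of $\theta$ independently, equal to $0$ with probability $1-p$ and to $\pm1$ with probability $p/2$ each. The next lemma is the core of the proof.

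\begin{lemma}\label{lem:info}
If $n_i\le kR$, then $\E_\theta\,\mathcal I_i(\theta)\le Cr^2\min\{n_i,\,1+b_i/d\}$.
\end{lemma}

\paragraph{Conclusion.} The number of nonzero entries of $\theta_l$ is binomial with mean $k$. For $k=1$, it equals $1$ with probability at least $1/e$. For $k\ge2$, it is at least $k$ with probability at least $\frac12$, because an integer mean of a binomial law is also a median. It is at least $2k$ with probability at most $\frac1{k+1}\le\frac13$, by Cantelli's inequality. So $\theta$ is admissible with probability at least $6^{-L}$. Since $\mathcal I_i\ge0$, Lemma \ref{lem:info} yields an admissible $\theta$ with
\begin{equation}\label{eq:goodtheta}
\sum_i\mathcal I_i(\theta)\le\frac Cs\sum_i\min\{n_i,\lceil b_i/d\rceil\}.
\end{equation}
Fix this $\theta$ and let $J$ be uniform on $[m]$. Given $J$ and the seed, the messages are independent. Hence $I(J;M_1,\dots,M_g\mid\text{seed})\le\sum_i\mathcal I_i(\theta)$. By Lemma \ref{lem:family}, the protocol finds $J$ with probability at least $\frac12$. Fano's inequality then gives $\sum_i\mathcal I_i(\theta)\ge\frac12\log m-\log2$. Together with \eqref{eq:goodtheta}, this proves the theorem.
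\end{proof}

The proof is unchanged if the server is told $\theta$, and hence all but one element of the support.

\subsection{Time Complexity}
Algorithm 1 takes $O(n_id)$ operations at client $i$ and $O(gd)$ at the server. Algorithm 2 takes $O(N_id)$ operations at client $i$ and $O(Ndt_*)$ at the server. In the setting of Corollary \ref{cor:one}, this is $O(d)$ per client and $O(sd\log d\log(2s))$ at the server.

\section{Discussion on Robustness}
Suppose that some clients fail or answer late, independently of their data. Then Theorems \ref{thm:margin} and \ref{thm:upper} apply, as stated, to the clients that do answer.

Poisoning is different. With a margin, the majority vote of \cite{bh20} tolerates any fixed fraction of rogue clients below one half. Without a margin, no protocol has this property.

\begin{corollary}\label{cor:poison}
Let $d$, $s$ and $(n_i)$ be as in Theorem \ref{thm:lower}, let $b_i=d$, and let $g$ be arbitrary. For every one-shot protocol there are an instance in $\calG(s,d)$ and an adversary against which the protocol succeeds with probability at most $\frac13$. The adversary sees the seed and the messages, and rewrites at most $C_\epsilon g/\sqrt s$ messages.
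\end{corollary}

\begin{proof}
Take $\theta$ from \eqref{eq:goodtheta}, so that $\sum_i\mathcal I_i(\theta)\le C_\epsilon g/s$, and let $J$ be uniform. Using independent maximal couplings, the adversary turns each $M_i\sim P^i_{\theta,J}$ into a message with law $P^i_{\theta,0}$. The new messages and the seed are independent of $J$. By the inequalities of Pinsker and Jensen, the expected number of changes is at most $C_\epsilon g/\sqrt s$. The adversary does nothing if more than four times this many changes are needed, which happens with probability at most $\frac14$. Averaged over $J$, the server therefore succeeds with probability at most $\frac14+\frac1m\le\frac13$.
\end{proof}

\section{Concluding Remarks}
We have determined, up to constant factors, how many clients are needed for one-shot support recovery with an unknown well-conditioned covariance and fewer than $c\,s\log d$ samples per client. The centralized sample complexity is attainable without a margin, but each useful sample then costs order $d$ bits. With a margin, $d$ bits can summarize all the samples of a client.

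Our results are theoretical, and we have not optimized the constants or the dependence on $\alpha$. Algorithm 2 sends noisy samples and has no formal privacy guarantee. The hard instances have noise variance of order $s$, and the bounds match only for $b\ge d$. It remains open to find the optimal number of clients for much smaller noise, and for messages much shorter than $d$ bits.

\appendix

\section{Standard Facts}\label{app:facts}
We write $\gau$ for the standard Gaussian measure. For (F1) and (F2), see \cite[Chapters 2 and 4]{vershynin}.
\begin{itemize}
\item[(F1)] A product of two sub-Gaussian variables with variance proxies $\rho_1^2,\rho_2^2$ has sub-exponential norm at most $C\rho_1\rho_2$. A sum of $N$ independent variables with sub-exponential norm at most $\rho$ is within $C\rho(\sqrt{Nx}+x)$ of its mean with probability at least $1-2e^{-x}$ (Bernstein). If $\xi_1,\dots,\xi_n$ are independent with variance proxy $1$, then $\E e^{\xi_t^2/4}\le\sqrt2$, and so $\prob(\sum_t\xi_t^2>x)\le2^{n/2}e^{-x/4}$.
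\item[(F2)] The unit sphere of $\real^k$ has a $\frac14$-net with at most $9^k$ points. The norm of a matrix is at most twice the maximum of its bilinear form over such nets. For a symmetric matrix, the absolute value of the quadratic form may be used instead.
\item[(F3)] Let $f$ be a function of independent random variables. Let $\mathcal D^2$ be the sum, over the variables, of the largest squared change in $f$ caused by altering that variable alone. Then $\|f-\E f\|_{L^q}\le C\sqrt q\,\|\mathcal D\|_{L^q}$ for $q\ge2$ \cite[Theorem 2]{bblm}.
\item[(F4)] Let $\zeta$ have density proportional to $e^{-U}$, where $A_1\preceq\nabla^2U\preceq A_2$ for fixed positive definite $A_1,A_2$. Then $A_2^{-1}\preceq\Cov(\zeta)\preceq A_1^{-1}$, and $\mathrm{Var}f(\zeta)\le\|A_1^{-1}\|\,\mathrm{Lip}(f)^2$. The upper bounds follow from \cite{bl}, and the lower bound is the Cram\'er--Rao inequality.
\item[(F5)] Every probability measure $\mu$ on $\real^n$ has a coupling $(x,x')$ with $\gau$ such that $\E\|x-x'\|^2\le2\KL(\mu\|\gau)$ \cite{talagrand}.
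\item[(F6)] For smooth integrable $f$, $\E_\gau e^{f-\E_\gau f}\le\E_\gau\exp(\frac{\pi^2}8\|\nabla f\|^2)$ \cite[Theorem 2.2]{pisier}.
\end{itemize}

\section{Proof of Lemma \ref{lem:code}}
\begin{proof}
Divide the $D$ positions into groups of at most eight. For each unit of $\ell_1$ mass in a group, write a $1$, three bits for the position and one bit for the sign. End each group with a $0$. The length is at most $\lceil D/8\rceil+5d/8\le d$, and we pad it to $d$.

The variables $|Q(x)_j|$ are independent, have means $|x_j|$, and lie in intervals of length one. Hoeffding's inequality bounds the probability of an overflow by $\exp(-2(3d/32)^2/D)$.
\end{proof}

\section{Proof of Lemma \ref{lem:rip}}
\begin{proof}
Given $X$, the entries of $Z-X$ and $Z'-X$ are independent, centered and bounded by $256$. So the rows of $X$, $Z$ and $Z'$ are sub-Gaussian with variance proxy $C$, and $\E Z^\top Z'=\E Z^\top X=N\Sbar$. For fixed unit vectors $u,v$, each of $u^\top Z^\top Z'v$, $u^\top Z^\top Xv$, $\|Zu\|^2$ and $\|Xu\|^2$ is a sum of $N$ independent terms with sub-exponential norm at most $C$.

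Apply (F1) with $x=CK\log d$. Take a union bound over the at most $d^{2K}$ pairs of supports of size $\min\{K,d\}$, and over the nets of (F2). After division by $N$, all deviations are at most $C(\sqrt{x/N}+x/N)$. This is at most $\alpha/2$, because $K\le C\sbar/\alpha^2$.
\end{proof}

\section{Proof of Lemma \ref{lem:oracle}}
The dependence between the design and the residual is handled by the following lemma.

\begin{lemma}\label{lem:iso}
Let $U\in\real^{N\times k}$ have independent centered entries bounded by $256$. Fix $B\in\real^{k\times N}$, $a\in\real^N$ and $x\in\real^k$, with $\|B\|,\|a\|\le\beta\le c/\sqrt{k\log d}$. With probability at least $1-2d^{-5}$,
\[
\|BU\|\le\tfrac12\qquad\text{and}\qquad|a^\top U(I+BU)^{-1}x|\le C\beta\|x\|\sqrt{\log d}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:oracle}]
Write $S=S^*$, and identify vectors supported on $S$ with their restrictions to $S$. Let $U=Z'_S-X_S$ and $\tilde e=\tilde y-X_Sw^*$. Condition on a pair $(X,Z)$ for which the last two inequalities of Lemma \ref{lem:rip} hold. Then $U$ and $\tilde e$ are independent, and $U$ is as in Lemma \ref{lem:iso} with $k=|S|\le\sbar$. The entries of $\tilde e$ are independent and sub-Gaussian with variance proxy $C\sbar$.

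The least singular value of $Z_S^\top X_S$ is at least $\alpha N/2$. Put $B=(Z_S^\top X_S)^{-1}Z_S^\top$. For $j\in S$, let $a_j^\top$ be row $j$ of $B$. For $j\notin S$, let $a_j^\top=\frac1NZ_j^\top(I-X_SB)$, where $Z_j$ is column $j$ of $Z$. Then $\|B\|$ and all $\|a_j\|$ are at most $\beta=C/(\alpha\sqrt N)$. By the assumption on $N$, the number $\beta\sqrt{\sbar\log d}$ is at most a sufficiently small constant times $\alpha^2$.

With probability at least $1-2d^{-4}$, we have $|a_j^\top\tilde e|\le C\beta\sqrt{\sbar\log d}\le1$ for all $j$. Then $x=B\tilde y=w^*+B\tilde e$ has $\|x\|\le2\sqrt{\sbar}$. Condition also on such an $\tilde e$, and apply Lemma \ref{lem:iso} to each $a_j$. With probability at least $1-2d^{-4}$, the vector $w^\circ=(I+BU)^{-1}x$ is well defined and
\begin{equation}\label{eq:aj}
|a_j^\top(\tilde e-Uw^\circ)|\le C\beta\sqrt{\sbar\log d}\le\frac{\alpha^2}{128}=\frac{\alpha\lambda}8\qquad\text{for all }j\in[d].
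\end{equation}
The equation $(I+BU)w^\circ=w^*+B\tilde e$ gives
\[
w^\circ-w^*=B(\tilde e-Uw^\circ),\qquad \tilde y-Z_S'w^\circ=(I-X_SB)(\tilde e-Uw^\circ).
\]
Since $Z_S^\top(I-X_SB)=0$, we have $\xi_S=0$. The left side of \eqref{eq:aj} equals $|w_j^\circ-w_j^*|$ for $j\in S$, and it equals $|\xi_j|$ for $j\notin S$.
\end{proof}

\section{Proof of Lemma \ref{lem:iso}}
\begin{proof}
Append $a^\top$ to $B$ as a last row, a zero column to $U$, and a zero entry to $x$. Let $E$ be the product of the two enlarged matrices. The last entry of $E^\ell x$ is then the original quantity $a^\top U(BU)^{\ell-1}x$. After rescaling by constants and renaming, we may thus assume that $|U_{tj}|\le1$, $\|B\|\le\beta$ and $E=BU\in\real^{k\times k}$. Let $q=5\log d$. It suffices to show, for fixed unit vectors $v,x$, that with probability at least $1-2e^{-q}$,
\[
\|E\|\le\tfrac12\qquad\text{and}\qquad\Big|\sum_{\ell\ge1}(-1)^\ell f_\ell\Big|\le C\beta\sqrt q,\qquad\text{where } f_\ell=v^\top E^\ell x .
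\]

Put $M=\|E\|+2\beta$. The bilinear form of $E$ at fixed unit vectors is sub-Gaussian with variance proxy $\beta^2$. By (F2), $\|M\|_{L^{q'}}\le C\beta\sqrt{k+q'}$ for all $q'\ge1$. In particular $\|M\|_{L^{qk}}\le\frac18$ if $c$ is small. By Markov's inequality, $M\le\min\{\frac12,C\beta\sqrt{k+q}\}$ with probability at least $1-e^{-q}$. On this event,
\[
\sum_{\ell>k}|f_\ell|\le2^{1-k}M\le C\beta\sqrt q .
\]
It remains to treat $\ell\le k$.

\paragraph{Changing one entry.} Let $B_t$ be column $t$ of $B$, and let $\mathbf e_j$ be a standard basis vector. Adding $h\in[-2,2]$ to $U_{tj}$ turns $E$ into $E'=E+hB_t\mathbf e_j^\top$. Expand $E'^\ell$ and group the terms by the first and last occurrence of the perturbation. This gives
\[
E'^\ell-E^\ell=\sum_{i+i'\le\ell-1}c_{ii'}\,E^iB_t\mathbf e_j^\top E^{i'},
\]
where $c_{ii'}=h$ if $i+i'=\ell-1$, and $c_{ii'}=h^2\mathbf e_j^\top E'^{\,\ell-2-i-i'}B_t$ otherwise. Both $\|E'\|$ and $|h|\|B_t\|$ are at most $M$. So for every vector $u$,
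\begin{equation}\label{eq:change}
|u^\top(E'^\ell-E^\ell)x|\le2\sum_{i+i'\le\ell-1}M^{\ell-1-i-i'}\,|u^\top E^iB_t|\,|(E^{i'}x)_j| .
\end{equation}

\paragraph{Fluctuations.} Take $u=v$ in \eqref{eq:change}, and take the Euclidean norm over the pairs $(t,j)$. For $f_\ell$ this gives $\mathcal D\le2\ell^2\beta M^{\ell-1}$. By (F3),
\[
\|f_\ell-\E f_\ell\|_{L^q}\le C\beta\sqrt q\,\ell^2\,8^{-\ell}.
\]

\paragraph{Means.} We have $\E f_1=0$. For $\ell\ge2$, write $\E f_\ell=\sum_{t,j}(v^\top B_t)\,\E[U_{tj}(E^{\ell-1}x)_j]$. The last expectation is unchanged if we subtract from $(E^{\ell-1}x)_j$ its value at $U_{tj}=0$. Apply \eqref{eq:change} with exponent $\ell-1$ and $u=\mathbf e_j$. By Cauchy--Schwarz,
\[
\sum_t|v^\top B_t|\,|\mathbf e_j^\top E^iB_t|\le\beta^2M^i,\qquad\sum_j|(E^{i'}x)_j|\le\sqrt k\,M^{i'} .
\]
Therefore $|\E f_\ell|\le2\ell^2\beta^2\sqrt k\,\E M^{\ell-2}\le C\beta\,\ell^2\,8^{-\ell}$.

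Summing over $\ell$ gives $\|\sum_{\ell\le k}(-1)^\ell f_\ell\|_{L^q}\le C\beta\sqrt q$. Markov's inequality completes the proof.
\end{proof}

\section{Proof of Lemma \ref{lem:family}}\label{app:family}
\begin{proof}
Write \eqref{eq:hard} as $\tilde X=Az+DG$, where $z=(z_0,\dots,z_L)$ and $D$ is diagonal with $\frac34I\preceq D^2\preceq I$. Let $t_l=\|\theta_l\|^2/(16k)\in[\frac1{16},\frac18]$. For any $v=(v_0,\dots,v_L)$,
\[
\|Av\|^2=\sum_{l=1}^Lt_l(v_{l-1}-v_l)^2+r^2v_L^2\le\tfrac34\|v\|^2 .
\]
So the eigenvalues of $\Sigma=\frac12(AA^\top+D^2)$ lie in $[\frac38,\frac78]$.

The pair $(X,y)$ is jointly Gaussian, so \eqref{eq:model} holds with $X^\top w^*=\E[y\mid X]$ and independent Gaussian noise. We have $\E[z_0\mid\tilde X]=\ip{D^{-2}Av}{\tilde X}$, where $v$ solves $(I+A^\top D^{-2}A)v=(1,0,\dots,0)^\top$. Put $f_0=1$ and $f_l=t_l(v_{l-1}-v_l)$. The linear system says that
\[
f_{l-1}=v_{l-1}+f_l\quad(l\in[L]),\qquad f_L=v_L/(1-r^2).
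\]
By downward induction, all $v_l$ and $f_l$ are positive multiples of $v_L$. As $f_0=1$, they are positive. It follows that $v_l\le f_l$, and that
\[
f_l\le f_{l-1}=v_l+f_l/t_l+f_l\le18f_l .
\]
Hence $f_l\ge18^{-L}$ for all $l$.

Now $w^*=2\sqrt k\,18^LD^{-2}Av$. Its block $l\le L$ equals $18^Lf_l\,\theta_l/(2t_l)$, its entry $J$ in block $L+1$ equals $18^Lf_L$, and all other entries vanish. So every nonzero entry has magnitude at least $1$, and there are at most $L(2k-1)+1\le s$ of them. Finally, $\|w^*\|^2+\eta^2\le3\E y^2=6\cdot324^Lk\le1000s$ for both choices of $(L,k)$.
\end{proof}

\section{Proof of Lemma \ref{lem:info}}
Fix the client and the public seed, and drop the index $i$. Thus $n\le kR\le d$. Put
\[
T=\delta\log d,\qquad\kappa=d^{-\delta/3}.
\]
Let $\zeta_l\in\real^n$ collect the values of $z_l$ in the $n$ samples, and let $u_l=(\zeta_{l-1}-\zeta_l)/(4\sqrt k)$. Let $V_{lj}\in\real^n$ collect the values of $\tilde X^{(l)}_j$ for $l\le L$, and let $W_j\in\real^n$ collect those of $\tilde X^{(L+1)}_j$. We treat the predictors in the remainder as private randomness. The message $M$ is then a random function of $(\zeta_0,V,W)$.

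Let $P$ be the law of $(\zeta,V)$ when $\theta$ is random. Under $P$ the vectors $\zeta_l$ are independent standard Gaussians. Given $\zeta$, the blocks $V_l=(V_{l1},\dots,V_{lm})$ are independent, and $V_l$ has density $\Lambda(u_l;V_l)$ with respect to $\gau$. Here, for $Y=(Y_1,\dots,Y_m)$,
\[
\Lambda(u;Y)=\prod_{j=1}^m\Big(1-p+p\,e^{-\|u\|^2/2}\cosh\ip{Y_j}{u}\Big).
\]

We need two lemmas. The first says that, after a truncation, $\log\Lambda$ has a small Hessian. It does not claim that $\Lambda$ is close to $1$, and this is what allows us to take $n$ larger than $\sqrt d$.

\begin{lemma}\label{lem:flat}
There is a function $H(u;Y)$ that is smooth, even and compactly supported in $u\in\real^n$, with the following properties.
\begin{enumerate}
\item[(a)] $e^{H(u;Y)}=\Lambda(u;Y)$ whenever $\|u\|^2\le R$ and $\max_j|\ip{Y_j}{u}|\le T$.
\item[(b)] $\E_{Y\sim\gau}\,e^{H(u;Y)}\le1$ for every $u$.
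\item[(c)] Call $Y$ \emph{flat} if $\sup_u\|\nabla_u^2H(u;Y)\|\le\kappa k$. Then $\gau(Y\text{ is not flat})\le\exp(-2kd^\delta)$.
\end{enumerate}
\end{lemma}

The second lemma describes the end of a chain with such weak links.

\begin{lemma}\label{lem:chain}
Let $h_1,\dots,h_L:\real^n\to\real$ be smooth, even and compactly supported, with $\|\nabla^2h_l\|\le\kappa$ everywhere. Fix $\zeta_0$ with $\|\zeta_0\|^2\le4kR$. Let $(\zeta_1,\dots,\zeta_L)$ have the law $\nu$ with Lebesgue density proportional to
\[
\exp\Big(-\frac12\sum_{l=1}^L\|\zeta_l\|^2+\sum_{l=1}^Lh_l(\zeta_{l-1}-\zeta_l)\Big).
\]
Let $\mu$ be the law of $r\zeta_L+\sqrt{1-r^2}\,G$, where $G\sim\gau$ is independent. Let $\pi_x$ be the law of $\zeta_L$ given that this vector equals $x$. Then
\begin{enumerate}
\item[(a)] $\KL(\pi_x\|\pi_{x'})\le2r^2\|x-x'\|^2$ for all $x,x'$;
\item[(b)] $\KL(\mu\|\gau)\le r^2$ and $\mu\big(\frac{d\mu}{d\gau}>e\big)\le1/d$.
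\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:info}]
\textbf{Step 1: revealing the chain.} For fixed $\theta$, the law of $(\zeta,V)$ is the same for all $J\in\{0\}\cup[m]$. Let $\mathsf M_J$ be the conditional law of $M$ given $(\zeta,V)$. It does not depend on $\theta$, and $\mathsf M_0$ depends only on $(\zeta_0,V)$. By joint convexity of the divergence,
\[
\E_\theta\,\mathcal I(\theta)\le\E_PF,\qquad F=F(\zeta_0,V,\zeta_L)=\frac1m\sum_{J=1}^m\KL(\mathsf M_J\|\mathsf M_0).
\]
Given $(\zeta,V)$, the hypotheses $J$ and $0$ differ only in the law of $W_J$. By data processing,
\begin{equation}\label{eq:crude}
0\le F\le\KL\big(\mathcal N(r\zeta_L,(1-r^2)I)\,\|\,\gau\big)\le\tfrac12r^2(\|\zeta_L\|^2+n).
\end{equation}
Hence $\E_PF\le r^2n$. It remains to show that $\E_PF\le Cr^2(1+b/d)$.

\medskip\noindent\textbf{Step 2: passing to the truncated model.} Let $\mathcal A$ be the event that $\|\zeta_l\|^2\le4kR$ for $0\le l\le L$ and $|\ip{V_{lj}}{u_l}|\le T$ for all $l,j$. The first condition implies $\|u_l\|^2\le R$. Given $\zeta$ and $\theta$, the variable $\ip{V_{lj}}{u_l}$ is then Gaussian with mean of magnitude at most $R\le T/2$ and variance at most $R$. Since $T^2/(8R)=5\log d$, fact (F1) and a union bound give
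\[
P(\mathcal A^c)\le(L+1)e^{-kR/2}+2d^{-4}\le C/n^2 .
\]
Let $\mathcal B$ be the event that $\|\zeta_0\|^2\le4kR$ and every $V_l$ is flat. On $\mathcal A$ we have $\Lambda(u_l;V_l)\le(1+pe^T)^m\le\exp(kd^\delta)$. So Lemma \ref{lem:flat}(c) gives $P(\mathcal A\setminus\mathcal B)\le L\exp(-kd^\delta)\le C/n^2$. By \eqref{eq:crude} and Cauchy--Schwarz, the complement of $\mathcal A\cap\mathcal B$ contributes at most $Cr^2$ to $\E_PF$.

Let $\tilde P$ be the measure on $(\zeta,V)$ with density $\prod_le^{H(u_l;V_l)}$ with respect to $\gau$. By Lemma \ref{lem:flat}(a) and (b), it agrees with $P$ on $\mathcal A$ and has total mass at most $1$. The event $\mathcal B$ depends only on $(\zeta_0,V)$. Given $(\zeta_0,V)\in\mathcal B$, the conditional law of $(\zeta_1,\dots,\zeta_L)$ under $\tilde P$ is the law $\nu$ of Lemma \ref{lem:chain}, with $h_l(z)=H(z/(4\sqrt k);V_l)$. Therefore
\begin{equation}\label{eq:reduce}
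\E_PF\le Cr^2+\int_{\mathcal B}F\,d\tilde P\le Cr^2+\sup_{(\zeta_0,V)\in\mathcal B}\E_\nu F .
\end{equation}

\medskip\noindent\textbf{Step 3: contraction of information.} Fix $(\zeta_0,V)\in\mathcal B$. Let $I_J$ denote mutual information when $\zeta_L$ is drawn from $\nu$, $W_J=r\zeta_L+\sqrt{1-r^2}\,G$, and the other $W_j$ are independent standard Gaussians. In this experiment, data processing shows that the divergence of the law of $M$ from $\mathsf M_0$ is at most $\KL(\mu\|\gau)\le r^2$. Hence
\begin{equation}\label{eq:golden}
\E_\nu\KL(\mathsf M_J\|\mathsf M_0)\le I_J(\zeta_L;M)+r^2 .
\end{equation}
Let $\mu_M$ be the law of $W_J$ given $M$. Since $\zeta_L\to W_J\to M$ is a Markov chain, the law of $\zeta_L$ given $M$ is $\int\pi_x\,d\mu_M(x)$. Couple $\mu_M$ with $\gau$ by (F5), and use joint convexity and Lemma \ref{lem:chain}(a). This gives
\begin{align}
I_J(\zeta_L;M)&\le\E\,\KL\Big(\int\pi_x\,d\mu_M(x)\,\Big\|\int\pi_x\,d\gau(x)\Big)\le4r^2\,\E\,\KL(\mu_M\|\gau)\notag\\
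&=4r^2\big(I_J(W_J;M)+\KL(\mu\|\gau)\big).\label{eq:sdpi}
\end{align}

\medskip\noindent\textbf{Step 4: sharing $b$ bits among $m$ columns.} Let $I_0$ denote mutual information when all $W_j$ are independent standard Gaussians. The law of $M$ given $W_J=x$ is the same in the two experiments. Let $D_J(x)$ be its divergence from $\mathsf M_0$. By independence of the columns,
\[
\sum_J\E_\gau D_J=\sum_JI_0(W_J;M)\le I_0(W;M)\le b .
\]
Let $O$ be the indicator of $\frac{d\mu}{d\gau}(W_J)>e$. Then $I_J(W_J;M)\le\log2+I_J(W_J;M\mid O)$. The case $O=1$ has probability at most $1/d$, so it contributes at most $b/d$. Using $\mathsf M_0$ as a reference measure, the case $O=0$ contributes at most $\E_\mu[(1-O)D_J]\le e\,\E_\gau D_J$. Thus
\[
\frac1m\sum_JI_J(W_J;M)\le\log2+\frac bd+\frac{eb}m\le C\Big(1+\frac bd\Big).
\]
Substituting this into \eqref{eq:sdpi}, \eqref{eq:golden} and \eqref{eq:reduce} gives $\E_PF\le Cr^2(1+b/d)$.
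\end{proof}

\section{Proof of Lemma \ref{lem:flat}}
\begin{proof}
Recall that $e^T=d^\delta$, $p\le Cd^{-10\delta}$ and $8R\le T/2$. Fix a smooth even function $\omega:\real\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. For $u,x\in\real^n$, define
\[
A(u,x)=e^{-\|u\|^2/2}\,\omega\big(\ip{x}{u}/T\big)\cosh\ip{x}{u},\qquad \phi(u,x)=\log\big(1-p+pA(u,x)\big),
\]
and set
\[
H_0(u)=\sum_{j=1}^m\phi(u,Y_j),\qquad H(u;Y)=\omega(\|u\|^2/R)\,H_0(u).
\]
Property (a) is immediate. Let $A_\infty(u,x)=e^{-\|u\|^2/2}\cosh\ip{x}{u}$. Then $0\le A\le A_\infty$, and $\E_{x\sim\gau}A_\infty(u,x)=1$ for all $u$. So $\E e^{H_0}\le1$. Since $0\le\omega\le1$, Jensen's inequality gives (b). We turn to (c).

\paragraph{The Hessian at one point.} Fix $u$ with $\|u\|^2\le2R$ and a unit vector $v$. Let $\partial$ denote the derivative in $u$ along $v$. The derivatives of $e^{-\|u\|^2/2}$ of order at most three are bounded by $C$, and those of $t\mapsto\omega(t/T)\cosh t$ by $Cd^{2\delta}$. Hence $|\partial^iA|\le Cd^{2\delta}(1+|\ip{x}{v}|)^i$ for $0\le i\le3$. We have
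\[
\partial^2\phi=\frac{p\,\partial^2A}{1-p+pA}-\frac{p^2(\partial A)^2}{(1-p+pA)^2}.
\]
As $p\le\frac12$ and $pd^{2\delta}\le1$, it follows that
\begin{equation}\label{eq:phi}
|\partial^2\phi|\le Cpd^{2\delta}(1+\ip{x}{v}^2),\qquad|\partial^2\phi-p\,\partial^2A|\le Cp^2d^{4\delta}(1+\ip{x}{v}^2).
\end{equation}
Differentiating $\E A_\infty=1$ gives $\E\,\partial^2A_\infty=0$. The function $A_\infty-A$ and its derivatives vanish when $|\ip{x}{u}|\le T$, so
\[
|\partial^2(A_\infty-A)|\le C(1+\ip{x}{v}^2)\,e^{2|\ip{x}{u}|-T}.
\]
By Cauchy--Schwarz, $|\E\,\partial^2A|\le Ce^{8R-T}\le Cd^{-\delta/2}$. With \eqref{eq:phi} and $mp=k$, this gives
\[
|\E\,\partial^2H_0(u)|\le Ck(d^{-\delta/2}+pd^{4\delta})\le Ckd^{-\delta/2}.
\]
By \eqref{eq:phi}, the $m$ terms of $\partial^2H_0(u)$ have sub-exponential norm at most $Cpd^{2\delta}$. Apply Bernstein's inequality with parameter $kd^{2\delta}\le m$. With probability at least $1-2\exp(-kd^{2\delta})$,
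\[
|\partial^2H_0(u)-\E\,\partial^2H_0(u)|\le Cpd^{2\delta}\sqrt{mkd^{2\delta}}=Ck\sqrt p\,d^{3\delta}\le Ckd^{-2\delta}.
\]

\paragraph{Uniformity.} Take a union bound over a $\frac14$-net of directions $v$ and a $d^{-5}$-net of the ball $\|u\|^2\le2R$. There are at most $e^{Cn\log d}\le e^{Ck\log^2d}$ pairs. By (F1), $\max_j\|Y_j\|\le d$ except with probability $m2^{n/2}e^{-d^2/4}$. In that case the third directional derivatives of $H_0$ are at most $Cd^4$, so $\nabla^2H_0$ is $Cd^4$-Lipschitz. Altogether, except with probability at most $\exp(-2kd^\delta)$,
\[
\sup_{\|u\|^2\le2R}\|\nabla^2H_0(u)\|\le\Upsilon:=Ckd^{-\delta/2}.
\]

\paragraph{The cutoff.} We have $H_0(0)=0$, and $\nabla H_0(0)=0$ because $H_0$ is even. So on the ball $\|u\|^2\le2R$ we have $|H_0|\le\Upsilon R$ and $\|\nabla H_0\|\le\Upsilon\sqrt{2R}$. The factor $\omega(\|u\|^2/R)$ vanishes outside this ball. Its gradient has norm at most $C/\sqrt R$, and its Hessian at most $C/R$. The product rule gives $\|\nabla^2H\|\le C\Upsilon\le\kappa k$ everywhere.
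\end{proof}

\section{Proof of Lemma \ref{lem:chain}}\label{app:chain}
\begin{proof}
Let $\beta=r/(1-r^2)\le\frac43r$ and $\tau=r^2/(1-r^2)$. We may assume $\kappa\le\frac18$. Let $\nu_x$ be the conditional law of the whole chain given the observation $x$, so that
\[
d\nu_x\propto\exp\big(\beta\ip{x}{\zeta_L}-\tfrac\tau2\|\zeta_L\|^2\big)\,d\nu .
\]
Let $D=\mathrm{diag}(I,\dots,I,(1+\tau)I)$. The Hessian of $\sum_lh_l(\zeta_{l-1}-\zeta_l)$ has norm at most $4\kappa$. So the Hessian of the negative log-density of $\nu_x$ lies between $(1-4\kappa)D$ and $(1+4\kappa)D$. Since $1/(1+\tau)=1-r^2$, fact (F4) gives
\begin{equation}\label{eq:cov}
\Cov(\pi_x)\preceq2I,\qquad\|\Cov(\pi_x)-(1-r^2)I\|\le8\kappa\qquad\text{for all }x .
\end{equation}

\paragraph{Part (a).} Let $\Psi(x)=\log\E_\nu\exp(\beta\ip{x}{\zeta_L}-\frac\tau2\|\zeta_L\|^2)$. Then $\nabla^2\Psi(x)=\beta^2\Cov(\pi_x)$. By \eqref{eq:cov},
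\[
\KL(\pi_x\|\pi_{x'})=\Psi(x')-\Psi(x)-\ip{\nabla\Psi(x)}{x'-x}\le\beta^2\|x-x'\|^2\le2r^2\|x-x'\|^2 .
\]

\paragraph{Decay along the chain.} We claim that under $\nu_0$, the conditional law for $x=0$,
\begin{equation}\label{eq:decay}
\|\E\zeta_L\|\le(2\kappa)^L\|\zeta_0\|\le4\kappa\sqrt R .
\end{equation}
Under $\nu_0$, the law of $(\zeta_l,\dots,\zeta_L)$ given the earlier vectors depends only on the value $z$ of $\zeta_{l-1}$, through the factor $e^{h_l(z-\zeta_l)}$. Its negative log-density has Hessian at least $\frac12I$. For a unit vector $v$, set $f_L(z)=\ip{v}{z}$ and $f_{l-1}(z)=\E[f_l(\zeta_l)\mid\zeta_{l-1}=z]$. For every unit vector $v'$,
\[
\ip{v'}{\nabla f_{l-1}(z)}=\Cov\big(f_l(\zeta_l),\,\ip{v'}{\nabla h_l(z-\zeta_l)}\ \big|\ \zeta_{l-1}=z\big).
\]
The second argument is a $\kappa$-Lipschitz function of $\zeta_l$. Cauchy--Schwarz and (F4) give $\mathrm{Lip}(f_{l-1})\le2\kappa\,\mathrm{Lip}(f_l)$, so $\mathrm{Lip}(f_0)\le(2\kappa)^L$. All $h_l$ are even, so $f_0(0)=0$. This proves the first inequality in \eqref{eq:decay}.

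For the second, recall that $\|\zeta_0\|\le2\sqrt{kR}$. If $L=k=1$, it is immediate. If $L=L_0$, then $(2\kappa)^L\le2^{L_0}d^{-4/3}$ and $\sqrt k\le\sqrt d$, so it holds for large $d$.

\paragraph{Part (b).} Let $\ell=\log\frac{d\mu}{d\gau}$. A direct computation gives $\ell(x)=\Psi(x)-\frac\tau2\|x\|^2+\text{constant}$. Since $\tau=\beta^2(1-r^2)$, we get from \eqref{eq:cov} and \eqref{eq:decay} that
\[
\|\nabla^2\ell(x)\|\le8\kappa\beta^2,\qquad\|\nabla\ell(0)\|=\beta\,\|\E_{\nu_0}\zeta_L\|\le4\beta\kappa\sqrt R .
\]
Also $r\sqrt n\le\sqrt R$. Hence $\|\nabla\ell(x)\|\le Cr\kappa\sqrt R\,(1+\|x\|/\sqrt n)$. With $\sigma=rd^{-\delta/4}$ and $d$ large,
\[
\|\nabla\ell(x)\|^2\le\sigma^2(1+\|x\|^2/n).
\]
Jensen's inequality gives $\E_\gau\ell\le0$. So by (F6), for $0\le t\le1/(3\sigma)$,
\[
\E_\gau e^{t\ell}\le e^{2t^2\sigma^2}\big(1-4t^2\sigma^2/n\big)^{-n/2}\le e^{6t^2\sigma^2}.
\]
Taking $t=2$ gives $\KL(\mu\|\gau)\le\log\E_\gau e^{2\ell}\le24\sigma^2\le r^2$. Taking $t=1/(3\sigma)$ gives
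\[
\mu(\ell>1)\le e^{1-t}\,\E_\gau e^{t\ell}\le e^{2-1/(3\sigma)}\le1/d .\qedhere
\]
\end{proof}

\end{document}
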